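# RISE-Based Nash Equilibrium Seeking under Disturbances with Fractional Phase Noise: A Sharp Threshold at Hurst Index 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash equilibrium seeking strategy based on the Robust Integral of the Sign of the Error (RISE) is known to be exact when the disturbances have two bounded derivatives. This paper studies the same strategy under random disturbances with only one. We consider single-integrator players without unmodeled terms, in a strongly monotone game with Lipschitz gradients, and with a sufficiently large consensus gain. The derivative of each disturbance is a smooth periodic waveform whose phase is perturbed by a fractional Brownian motion of Hurst index $H$. The signum gains exceed the amplitudes of these waveforms, and the initial observer errors are nonzero. If $H>1/2$, the actions converge to the Nash equilibrium almost surely and exponentially, for all positive linear observer gains. If $H<1/2$, they almost surely fail to converge to it, for all observer gains. If $H=1/2$, they converge if and only if each observer's damping exceeds an explicit constant. In the convergent cases, the exact exponential rate of each observer is obtained. The results are applied to a connectivity control game.

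## I. Introduction

Consensus-based strategies allow players to reach a Nash equilibrium while communicating only with their neighbors [2]. To handle disturbed players, Ye [1] combined them with two extended state observers. The Proportional-Integral (PI) observer requires a bounded first derivative $\dot d$ of the disturbance and yields convergence to a neighborhood of the equilibrium. The RISE observer adds a signum term and yields exact convergence, under the further assumption that $\ddot d$ is bounded.

This further assumption is standard in the RISE literature. It appears in the asymptotic result of [3], the exponential result of [4], and the recent output feedback result of [5]. For an observer, the gain conditions take the form $\beta>\sup|\dot d|+\sup|\ddot d|/c$, where $\beta$ is the signum gain and $c$ is a linear gain. Chen, Qin and Dang [6] identify the assumption as a limitation of RISE-based equilibrium seeking. They avoid it by changing to a super-twisting scheme, for which bounded $\dot d$ suffices. **These results leave open what the RISE-based strategy itself does under the assumption made for the PI-based one.**

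In the worst case it fails, even for disturbances whose derivative is arbitrarily small in a Hölder norm (Remark 1). However, such disturbances are synchronized with the oscillation of the observer, and one would not expect this of an exogenous signal. **This paper therefore asks how rough a random disturbance can be while the RISE-based strategy remains exact.** We take periodic waveforms, as in the simulations of [1], and perturb their phases by fractional Brownian motions. For the model and assumptions of Section III, the contributions are as follows.

1. We give a necessary and sufficient condition for almost sure convergence of the observer, for every Hurst index $H\in(0,1)$. For $H>1/2$, the condition $\beta>\sup|\dot d|$ suffices, although $\dot d$ is not Lipschitz on any interval. For $H<1/2$, no such gain suffices. For $H=1/2$, the threshold is explicit and the critical case is decided.
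2. We obtain the exact exponential rate of the observer, and show that the actions converge to the Nash equilibrium exactly when all observers converge.
3. For sinusoids with Brownian phase noise, we find the critical signum gain in closed form and apply it to mobile sensor networks.

We are not aware of an earlier convergence result for RISE in which $\dot d$ is not locally Lipschitz. The proofs draw on several existing ideas. The stability analysis of rapidly switching relay systems of relative degree two goes back to Anosov [7]. Averaging over the fast angle of a noisy nonlinear oscillator is classical; see [8] for colored noise. For $H=1/2$ we use perturbed test functions [9], as was done for oscillator chains in [10]. For $H>1/2$ we split the noise into a smooth predictable part and a fresh part, as in [11]. For $H<1/2$ we combine the fractional Girsanov transformation [12] with an area estimate.

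Section II gives the preliminaries and Section III formulates the problem. The main results are in Section IV. Sections V and VI contain the application and an example, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries and Notations

The communication graph has adjacency weights $a_{ij}\ge0$, with $a_{ii}=0$, and Laplacian $\mathcal L$. For a $2\pi$-periodic function $f$, $\langle f\rangle$ is its mean. The Hölder seminorm of exponent $\alpha$ is $[f]_\alpha$. Positive constants $C,c$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Discontinuous equations are understood in the sense of Filippov.

Let $B$ be a two-sided Brownian motion, and let $\mathcal F_t$ be generated by its increments up to time $t$. Fractional Brownian motion of index $H\in(0,1)$ is [13]

$$
Z_t=\frac1{\Gamma(H+\frac12)}\int_{-\infty}^t\left((t-\tau)^{H-\frac12}-(-\tau)_+^{H-\frac12}\right)dB_\tau ,\tag{1}
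$$

with $Z=B$ for $H=1/2$. Its increments are stationary and ergodic. Its local Hölder seminorms of exponent $\alpha<H$ have all moments. We also use the following facts.

- *Cameron–Martin theorem.* Adding a function in $C_c^\infty(0,\infty)$ to $Z$, or adding $\int\psi\,dt$ with $\psi\in L^2$ to $B$, produces an equivalent law.
- *Young's inequality* [14]. For $\alpha>1/2$ and an interval $I$,
$$\left|\int_If\,dg\right|\le C\left(\sup_I|f|+|I|^\alpha[f]_\alpha\right)|I|^\alpha[g]_\alpha .$$
- *Gaussian correlation inequality* [15]. Let each of two events be defined by countably many constraints $|X_j|\le c_j$, where all the $X_j$ are jointly centered Gaussian. Then the probability of their intersection is at least the product of their probabilities.

## III. Problem Formulation

Player $i\in\{1,\dots,N\}$ has action $x_i\in\mathbb R$, cost $f_i(\mathbf x)$ and dynamics $\dot x_i=u_i+d_i(t)$. This is the model of [1] without the unmodeled term. The RISE-based strategy of [1] is

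$$
\begin{aligned}
u_i&=-\frac{\partial f_i}{\partial x_i}(\mathbf y_i)-\hat z_i,\\
\dot y_{ij}&=-\theta\bar\theta_{ij}\Big(\sum_{k}a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big),\\
\dot{\hat x}_i&=u_i+\hat z_i+(k_i+c_i)(x_i-\hat x_i),\\
\dot{\hat z}_i&=k_ic_i(x_i-\hat x_i)+\beta_i\operatorname{sgn}(x_i-\hat x_i),
\end{aligned}\tag{2}
$$

where $\mathbf y_i=[y_{i1},\dots,y_{iN}]^T$ and all gains are positive. Initial conditions are deterministic.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, each $\partial f_i/\partial x_i$ is globally Lipschitz, and the vector of these partial derivatives is strongly monotone.

Hence the game has a unique Nash equilibrium $\mathbf x^*$.

**Assumption 2.** The communication graph is undirected and connected.

**Assumption 3.** For each $i$,

$$
\dot d_i(t)=h_i(\phi_i(t)),\qquad \phi_i(t)=\phi_i(0)+\omega_it+\nu_iZ_i(t).
$$

Here $\omega_i\in\mathbb R$, $\nu_i>0$, and $Z_i$ is a fractional Brownian motion of index $H_i$. The function $h_i$ is $C^\infty$ and $2\pi$-periodic, with finitely many critical points in a period. The signum gain satisfies $\beta_i>L_i:=\max|h_i|$.

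The processes $Z_i$ need not be independent. Every realization of $d_i$ satisfies the assumption made for the PI observer in [1, Assumption 4]. Almost no realization satisfies the assumption made for the RISE observer in [1, Assumption 5].

Set

$$e_i=x_i-\hat x_i,\qquad a_i=k_i+c_i,\qquad b_i=k_ic_i,\qquad v_i=d_i-\hat z_i-a_ie_i .$$

With the index dropped, the observer error $q=(e,v)$ obeys

$$
\dot e=v,\qquad \dot v=-av-be-\beta\operatorname{sgn}(e)+w(t),\qquad w=h(\phi).\tag{3}
$$

We measure its size by $\rho=(v^2+|e|+e^2)^{1/2}$.

**Remark 1.** No Hölder bound on $\dot d$ with exponent $\alpha<1$ guarantees convergence. Indeed, take the periodic solution of $\ddot e=-\beta\operatorname{sgn}(e)$ with $\max|\dot e|=\varepsilon$. It solves the differential equations in (3) with $w=a\dot e+be$. As $\varepsilon\to0$, this $w$ has size $O(\varepsilon)$ and a bounded Lipschitz constant, so $[w]_\alpha=O(\varepsilon^{1-\alpha})$.

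## IV. Main Results

### A. Convergence of the observer

Define

$$
\Lambda=\begin{cases}
0,&H>\frac12,\\[2pt]
\dfrac{\nu^2}{5}\left\langle\dfrac{(h')^2\,(3\beta^2-h^2)}{(\beta^2-h^2)^2}\right\rangle,&H=\frac12,\\[8pt]
+\infty,&H<\frac12.
\end{cases}\tag{4}
$$

**Theorem 1.** *Suppose that Assumption 3 holds, $a,b>0$ and $q(0)\ne0$. Almost surely, the solution of (3) is unique and never reaches the origin. Moreover:*

1. *If $\Lambda<a$, then almost surely*
$$\lim_{t\to\infty}\frac{\ln\rho(t)}{t}=-\frac{a-\Lambda}{3}.$$
2. *If $\Lambda\ge a$, then almost surely $\limsup_{t\to\infty}\rho(t)>0$.*

*Proof.* See Appendices A–D.

**Remark 2.** The following intuition explains the index $1/2$. An orbit of size $\rho$ has a period of order $\rho$, during which $w$ moves by about $\rho^H$. To first order, this motion has no average effect on the logarithm of the area enclosed by the orbit. To second order, it increases that logarithm by about $\rho^{2H}$ per period. The resulting growth rate $\rho^{2H-1}$ competes with the damping $a$.

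**Corollary 1.** *In Theorem 1, let $H=1/2$ and $h=L\cos$, with $0<L<\beta$. Then*

$$
\Lambda=\frac{\nu^2}5\Big(1+\frac1\varsigma-2\varsigma\Big),\qquad \varsigma=\sqrt{1-L^2/\beta^2}.
$$

*Hence the observer converges almost surely if and only if*

$$
\beta>\beta^*:=\frac{L}{\sqrt{1-\varsigma_*^2}},\qquad
\varsigma_*=\frac{1-A+\sqrt{(A-1)^2+8}}4,\qquad A=\frac{5a}{\nu^2}.\tag{5}
$$

*Proof.* Put $D=1-(L/\beta)^2\cos^2\phi$. The function averaged in (4) equals $1+(2-\varsigma^2)/D-2\varsigma^2/D^2$. Now use $\langle1/D\rangle=1/\varsigma$ and $\langle1/D^2\rangle=(1+\varsigma^2)/(2\varsigma^3)$. The resulting $\Lambda$ is strictly decreasing in $\varsigma$, and $\Lambda=a$ at $\varsigma=\varsigma_*$. ∎

**Remark 3.** Neither the threshold nor the rate depends on the frequency $\omega$ or on $b$. The statements are asymptotic: we do not estimate the duration of the transient, which may be long.

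### B. Convergence of the players' actions

Let $\mathcal H=\operatorname{diag}\{\bar\theta_{ij}\}(\mathcal L\otimes I+\operatorname{diag}\{a_{ij}\})$. Under Assumption 2, $-\mathcal H$ is Hurwitz [2]. Call the *nominal system* the one formed by $\dot x_i=-\frac{\partial f_i}{\partial x_i}(\mathbf y_i)$ and the second line of (2).

Under Assumptions 1–2 there is a $\theta^*$ with the following property (see [1], [2] and Appendix E). For each $\theta>\theta^*$, there are a constant $\mu>0$ and a positive definite quadratic form $W_0$ in $(\mathbf x-\mathbf x^*,\mathbf y-\mathbf 1\otimes\mathbf x^*)$ such that

$$
\dot W_0\le-2\mu W_0\ \text{ along the nominal system},\qquad \|\exp(-\theta\mathcal Ht)\|\le C\exp(-\mu t).\tag{6}
$$

Let $\Lambda_i$ be the constant (4) of player $i$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\theta>\theta^*$, and $(e_i(0),v_i(0))\neq0$ for all $i$.*

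1. *Let $\Lambda_i<k_i+c_i$ for all $i$, and put $\lambda_*=\frac23\min_i(k_i+c_i-\Lambda_i)$. Then almost surely $\hat z_i-d_i\to0$ for all $i$, and*
$$\limsup_{t\to\infty}\frac{\ln\|\mathbf x(t)-\mathbf x^*\|}{t}\le-\min\{\mu,\lambda_*\}.$$
*Equality holds if $\lambda_*<\mu$.*
2. *If $\Lambda_i\ge k_i+c_i$ for some $i$, then $\mathbb P(\mathbf x(t)\to\mathbf x^*)=0$.*

*Proof.* See Appendix E.

Thus each player can check its own condition without knowing the game or the graph. A single player who violates it prevents exact convergence.

## V. Application to Velocity-Actuated Mobile Sensor Networks

Consider the connectivity control game of [16], in the form used in [1]. Sensor $i$ has position $x_i\in\mathbb R^2$ and cost

$$
f_i(\mathbf x)=x_i^Tr_{ii}x_i+x_i^Tr_i+\sum_{j\in\mathcal N_i^p}c_{ij}\|x_i-x_j\|^2 .
$$

Here $c_{ij}>0$, $\mathcal N_i^p$ is the physical neighbor set, and $r_{ii}$ is symmetric positive definite and strictly diagonally dominant. This game need not be strongly monotone. The strategy (2) is applied to each coordinate.

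**Corollary 2.** *Suppose that Assumption 2 holds, and that each coordinate satisfies Assumption 3 and has a nonzero initial observer error. Then, for all sufficiently large $\theta$, the conclusions of Theorem 2 hold, with $i$ ranging over the $2N$ coordinates.*

*Proof.* See Appendix E.

## VI. Numerical Example

The numbers in this section are evaluated from the formulas above, not simulated. Take the five-sensor game of [1, Example 1], where sensor $i$ is disturbed by a sinusoid of amplitude $i$ and frequency $i$. Add phase noise, so that each coordinate has $\dot d_i=i^2\cos(it+\sqrt5Z_i(t))$. Choose $k_i=c_i=1$. For $H=1/2$, formula (5) gives $\beta_i^*=2i^2/\sqrt3$. Under the hypotheses of Corollary 2, the almost sure outcomes are:

| Signum gain | $H<1/2$ | $H=1/2$ | $H>1/2$ |
|---|---|---|---|
| $\beta_i=\frac{13}{12}i^2$ | not exact | not exact, $\Lambda_i=\frac{184}{65}$ | exact, observer rate $\frac23$ |
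| $\beta_i=\frac54i^2$ | not exact | exact, $\Lambda_i=\frac{22}{15}$, observer rate $\frac8{45}$ | exact, observer rate $\frac23$ |

## VII. Conclusions

For periodic disturbance derivatives with fractional phase noise, and signum gains above their amplitudes, we have determined exactly when the RISE-based strategy reaches the Nash equilibrium. No second derivative of the disturbance is needed when $H>1/2$. An explicit gain condition is necessary and sufficient when $H=1/2$, and convergence fails when $H<1/2$. Unmodeled terms that couple the observers, and estimates of the transient, are not covered here.

## Appendix

### A. Auxiliary results

Away from the origin, solutions of (3) cross the line $e=0$ transversally, at isolated times. Hence they are unique, adapted and continuous in the data until they reach the origin.

**Lemma 1.** *For every constant $w_0$ with $|w_0|\le L$ and all $t\ge s$,*

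$$\rho(t)\le C\exp(-c(t-s))\,\rho(s)+C\sup_{[s,t]}|w-w_0| .$$

*Proof.* The function $W=\frac12v^2+\frac a2ev+(\frac{a^2}4+\frac b2)e^2+\beta|e|-w_0e$ satisfies $W\asymp\rho^2$. Almost everywhere,

$$
\dot W=-\tfrac a2\big(v^2+be^2+\beta|e|-w_0e\big)+(w-w_0)\big(v+\tfrac a2e\big)\le-cW+C|w-w_0|\sqrt W .
$$

Integrate the resulting inequality for $\sqrt W$. ∎

Consequently, solutions starting in a bounded set remain in a deterministic bounded region, on which $|\dot v|$ and $|\dot\rho|$ are bounded. All estimates below refer to this region.

**Lemma 2.** *Consider $\dot e=v$, $\dot v=G(t,q)-\beta\operatorname{sgn}(e)$, where $G$ and $\partial_qG$ are continuous. On the set of states whose solutions exist and avoid the origin during $[s,T]$, the flow is injective and has Jacobian $\exp\int_s^T\partial_vG\,dt$ almost everywhere.*

*Moreover, for (3) and every continuous phase $\phi$, the states at time $s$ whose solutions reach the origin form a Lebesgue null set.*

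*Proof.* Transversality makes the flow locally bi-Lipschitz. Liouville's formula holds between crossings. At a crossing, the linearized flow is multiplied by

$$\begin{pmatrix}1&0\\-2\beta/|v|&1\end{pmatrix},$$

which has determinant one. This proves the first claim.

Suppose that a solution of (3), starting in a given bounded set, first reaches the origin before time $T$. At the preceding point of the grid $s+\varepsilon\mathbb N_0$, it lies in $\{\rho\le C\varepsilon\}$, a set of area $O(\varepsilon^3)$. There are $O(1/\varepsilon)$ grid points, and the Jacobian is at least $\exp(-aT)$. Thus the initial states in question have area $O(\varepsilon^2)$. Let $\varepsilon\to0$. ∎

The next lemma passes from almost every initial state to every nonzero one.

**Lemma 3.** *Let (P) be either of the properties "reaches the origin" and "avoids the origin and tends to it". Let $\mathcal N_s$ be the random set of nonzero states at time $s$ whose solutions have (P). If $\mathcal N_s$ is almost surely Lebesgue null for each rational $s>0$, then the solution from any fixed $q(0)\ne0$ has (P) with probability zero.*

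*Proof.* If the solution has (P), there are rationals $0<s'<s$, before any visit to the origin, such that $e$ has a constant sign on $[s',s]$ and $q(s)\in\mathcal N_s$.

Fix $s',s$ and this sign. For $\varphi\in C_c^\infty(s',s)^2$ and $\xi\in\mathbb R^2$, replace $Z$ by $Z+\xi\cdot\varphi$ in (3), and replace $\operatorname{sgn}(e)$ by the fixed sign. Let $\Phi(\xi)$ be the state at time $s$ of this linear system, started from $q(s')$. The linear system is controllable, and almost surely $h'(\phi)\not\equiv0$ on $[s',s]$. Hence $\det D\Phi(0)\ne0$ for some $\varphi$ in a fixed countable dense family.

It therefore suffices to show, for fixed $\varphi$, that the event

$$
\mathcal A=\{q\ne0\text{ on }[0,s'],\ \det D\Phi(0)\ne0,\ \Phi(0)\in\mathcal N_s\}
$$

is null. The shift changes neither $q(s')$ nor $\mathcal N_s$. Hence $Z+\xi\cdot\varphi\in\mathcal A$ implies that $\det D\Phi(\xi)\neq0$ and $\Phi(\xi)\in\mathcal N_s$. For almost every $Z$, these $\xi$ form a null set by the inverse function theorem. By Fubini's theorem, $\mathbb P(Z+\xi\cdot\varphi\in\mathcal A)=0$ for some $\xi$. The Cameron–Martin theorem gives $\mathbb P(\mathcal A)=0$. ∎

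Lemmas 2 and 3 prove the first assertion of Theorem 1.

*The frozen oscillator.* For fixed $\phi$ and $w=h(\phi)$, put

$$
X=v\partial_e+(w-\beta\operatorname{sgn}e)\partial_v,\qquad E=\tfrac12v^2+\beta|e|-we,
$$

$$
V=\sqrt{2E}\asymp\rho,\qquad \sigma=v/V,\qquad p_\pm=\beta\mp w .
$$

The flow of $X$ preserves $E$. On $\pm e>0$ we have

$$X\sigma=\mp p_\pm/V,\qquad e/E=\pm(1-\sigma^2)/p_\pm .$$

Thus each orbit is periodic. It spends time $2V/p_\pm$ in $\pm e>0$, while $\sigma$ crosses $[-1,1]$ at constant speed. Writing a bar for the time average over an orbit, we get

$$
\overline{\sigma^2}=\frac13,\qquad \overline{e/E}=\frac{4w}{3(\beta^2-w^2)},\qquad \overline{e^2/E^2}=\frac{8(\beta^2+3w^2)}{15(\beta^2-w^2)^2}.
$$

Up to an additive constant, the logarithm of the area enclosed by the orbit is

$$
R=\tfrac32\ln E-\ln(\beta^2-w^2),\qquad \exp R\asymp\rho^3 .
$$

Its derivative at fixed $q$ is the bounded function

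$$
F=\partial_\phi R=h'(\phi)\Big(\frac{2w}{\beta^2-w^2}-\frac{3e}{2E}\Big).
$$

Since $\partial_w^2R=\frac{2(\beta^2+w^2)}{(\beta^2-w^2)^2}-\frac{3e^2}{2E^2}$, the averages above give

$$
\bar F=0,\qquad \overline{F^2}=\overline{\partial_\phi F}=\frac25\,(h')^2\,\frac{3\beta^2-w^2}{(\beta^2-w^2)^2}.\tag{7}
$$

### B. Proof of Theorem 1 for $H=1/2$

The generator of $(q,\phi)$ is

$$\mathscr A=X-(av+be)\partial_v+\mathcal G,\qquad \mathcal G=\omega\partial_\phi+\tfrac{\nu^2}2\partial_\phi^2 .$$

The functions to which we apply Itô's formula are continuous away from the origin and smooth up to $e=0$ from either side. The formula therefore applies between successive crossings, and hence globally.

Let $\mathcal P$ be the algebra of functions $f$ whose restrictions $f_\pm$ to $\pm e>0$ are polynomials in $\sigma$, with coefficients that are smooth and periodic in $\phi$. Since

$$\partial_\phi\sigma=\tfrac12h'\sigma\,e/E,\qquad \partial_\phi V=-\tfrac12h'V\,e/E,$$

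both $\mathcal P$ and $V\mathcal P$ are closed under $\partial_\phi$.

**Lemma 4.** *For each $f\in\mathcal P$ there is a continuous function $\Xi_f=VP+\Theta_f(\phi)$, with $P\in\mathcal P$ and $\Theta_f$ smooth and periodic, such that $\mathscr A\Xi_f=f-\langle\bar f\rangle+O(\rho)$.*

*Proof.* Take $P_\pm=\pm p_\pm^{-1}\int_\sigma^1(f_\pm-\bar f)\,d\sigma'$. The two branches agree at $\sigma=1$. They also agree at $\sigma=-1$, by the definition of $\bar f$.

We have $X(VP)=f-\bar f$. Also, $\partial_v(VP)=\sigma P+(1-\sigma^2)\partial_\sigma P$ is bounded and $\mathcal G(VP)=O(\rho)$. Finally, solve $\mathcal G\Theta_f=\bar f-\langle\bar f\rangle$ by Fourier series. ∎

We have $\mathscr AR=f_0+O(\rho)$, where $f_0=-3a\sigma^2+\omega F+\frac{\nu^2}2\partial_\phi F\in\mathcal P$. By (7), $\langle\bar f_0\rangle=\Lambda-a$. Thus $U=R-\Xi_{f_0}$ satisfies $\exp U\asymp\rho^3$ and

$$
dU=\big(\Lambda-a+O(\rho)\big)dt+\nu\big(F-\Theta_{f_0}'+O(\rho)\big)dB.\tag{8}
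$$

*Case $\Lambda<a$.* Choose $\delta$ so that the drift in (8) is at most $(\Lambda-a)/2$ for $\rho\le\delta$. The diffusion coefficient is bounded. Hence, for small $\gamma>0$, $\exp(\gamma U)$ is a supermartingale while $\rho\le\delta$. There is therefore a $\delta'<\delta$ such that, from any stopping time at which $\rho\le\delta'$, the conditional probability of ever reaching $\delta$ is at most $1/2$.

On disjoint time blocks of any fixed length, the increments of $\phi$ are independent. On each block, the oscillation of $\phi$ is below any prescribed bound with a fixed positive probability. By Lemma 1, $\rho\le\delta'$ at arbitrarily large times, almost surely. It follows that eventually $\rho\le\delta$.

The martingale in (8) is $o(t)$ almost surely. Hence $U\to-\infty$ and $\rho\to0$. Using (8) again gives $U/t\to\Lambda-a$, which is the stated rate.

*Case $\Lambda\ge a$.* Put $f_1=\nu^2(F-\Theta'_{f_0})^2\in\mathcal P$. By (7), $m:=\langle\bar f_1\rangle\ge2\Lambda>0$. For $0<\gamma<1/3$, define

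$$
Y=U+\exp(\gamma U)\Big(1-\frac{\gamma^2}2\Xi_{f_1}\Big).
$$

By (8) and Lemma 4,

$$
\mathscr AY=\Lambda-a+O(\rho)+\exp(\gamma U)\Big(\gamma(\Lambda-a)+\frac{\gamma^2m}{2}+O(\gamma^3)+O(\rho)\Big),
$$

with constants independent of $\gamma$. Fix $\gamma$ small. Since $\exp(\gamma U)\asymp\rho^{3\gamma}$ and $3\gamma<1$, there is a $\delta>0$ such that $\mathscr AY\ge0$ for $\rho\le\delta$.

Start $Y$ at an integer time with $\rho<\delta$, and stop it when $\rho=\delta$. This gives a local submartingale that is bounded above, so it has a finite limit almost surely. But $\rho\to0$ would force one of these countably many processes to tend to $-\infty$. Hence $\mathbb P(\rho\to0)=0$. ∎

### C. Proof of Theorem 1 for $H>1/2$

Fix $\alpha\in(\frac12,H)$. Choose $\eta>0$ with $6\eta\le(1-\eta)(2\alpha-1)$, and an integer $J\ge1/\eta$. For $\varepsilon<1$ a power of two, set

$$
K=\varepsilon^{-\eta},\qquad \ell=K\varepsilon,\qquad \Delta=K^2\ell^\alpha .
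$$

Then

$$
K\Delta\le K^5\ell^{2\alpha-1}\le1/K,\qquad K^{-J}\le\varepsilon=\ell/K.\tag{9}
$$

For $t>s\ge0$, let $\bar Z^s_t=\mathbb E[Z_t\mid\mathcal F_s]$, and define $\bar\phi^s_t$ in the same way. For an integer $n\ge0$, put $s_k=n+k\ell$. Let $\Pi_{n,\varepsilon}$ be the maximum of $K^{-1}[\nu Z]_{\alpha}$, taken on $[n,n+1]$, and of all the quantities

$$
\ell^j\,|\nu\,\partial_t^j\bar Z^{s_k}_t|,\qquad 1\le j\le J+1,\quad k\ge0,\quad s_{k+3}\le n+1,\quad t\in[s_{k+1},s_{k+3}].
$$

By (1) and Brownian scaling, the supremum of these quantities for a fixed $k$ is distributed as $\ell^H$ times a fixed random variable with all moments. Markov's inequality and a union bound give

$$
\mathbb P(\Pi_{n,\varepsilon}>\tfrac12)\le C\varepsilon.\tag{10}
$$

Let $\varepsilon_n$ be the power of two with $\varepsilon_n/2<\rho(n)\le\varepsilon_n$.

**Lemma 5.** *There are an $\varepsilon_*>0$ and events $\mathcal M_n$ with the following properties on $\{\varepsilon_n\le\varepsilon_*\}$. First, $\mathbb P(\mathcal M_n\mid\mathcal F_n)\le C\varepsilon_n^\eta$. Second, if $\Pi_{n,\varepsilon_n}\le1$ and $\mathcal M_n$ does not occur, then*

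$$
\sup_{t\in[n,n+1]}|R_t-R_n+a(t-n)|\le C\varepsilon_n^\eta.\tag{11}
$$

*Proof.* Write $\varepsilon=\varepsilon_n$. Let $t_*$ be the smaller of $n+1$ and the first time after $n$ at which $|R_t-R_n|=a+1$. On $[n,t_*]$ we have $\rho\asymp\varepsilon$ and, in the sense of Young,

$$
dR=-\big(3a\sigma^2+O(\varepsilon)\big)dt+F\,d\phi .
$$

*Step 1: comparison with a frozen orbit.* Suppose $\Pi_{n,\varepsilon}\le1$. Let $I\subset[n,t_*]$ be an interval of length at most $3\ell$, with left endpoint $s$. On $I$, use the submultiplicative norm $\|f\|=\sup|f|+\ell^\alpha[f]_\alpha$. Young's inequality gives

$$
\Big|\int_If\,d\phi\Big|\le CK\ell^\alpha\|f\|.\tag{12}
$$

The identity

$$
E_t-E_{t'}=-\int_{t'}^t(av^2+bev)\,d\tau-e_t(w_t-w_{t'})+\int_{t'}^tv\,(w-w_{t'})\,d\tau
$$

gives $[E]_\alpha\le CK^2\varepsilon^2$. Therefore

$$
\|E-E_s\|\le C\varepsilon^2\Delta,\qquad \|\phi-\phi_s\|\le C\Delta,\qquad \|e\|\le CK\varepsilon^2,\qquad \|F\|\le CK.\tag{13}
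$$

Let $(\hat e,\hat v)$ be the frozen orbit with phase $\phi_s$ that starts from $q(s)$. On $I$ we have $\dot v=\mp p_\pm(\phi_s)+O(\Delta)$ when $\pm e>0$. At each zero of $e$ we have $|v|=V_s(1+O(\Delta))$.

Hence the time to the first zero of $e$, and each time between successive zeros, differs from its counterpart for $\hat e$ by $O(\varepsilon\Delta)$. There are $O(K)$ zeros, so corresponding zeros differ by $O(K\varepsilon\Delta)$. On each arc, $v$ is within $O(\varepsilon\Delta)$ of the corresponding translate of the Lipschitz function $\hat v$. It follows that

$$
\sup_I|v-\hat v|\le CK\varepsilon\Delta,\qquad \|e-\hat e\|\le CK^2\varepsilon^2\Delta,\qquad \|F-\hat F\|\le CK^2\Delta,\tag{14}
$$

where $\hat F=F(\hat e,\hat v,\phi_s)$. The last bound uses the second one, (13), and the formula for $F$.

*Step 2: averaging on a window.* Choose a smooth $\chi\ge0$, supported in $[1,3]$, whose integer translates sum to one. Put $\chi_k(t)=\chi((t-s_k)/\ell)$. For $t\le t_*$,

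$$R_t-R_n=\sum_k\int_n^t\chi_k\,dR .$$

Call $k$ interior if $k\ge0$ and $s_{k+3}\le t$. At most four other terms are nonzero. By (9), (12) and (13), each of them is $O(1/K)$.

For an interior $k$, apply Step 1 on $[s_k,s_{k+3}]$, and denote the frozen function by $\hat F_k$. Along the frozen orbit, $3a\sigma^2$ has mean $a$ and period $O(\varepsilon)$. One integration by parts, together with (13) and (14), shows that the $dt$ part of $\int\chi_k\,dR$ equals

$$-a\ell+O(\varepsilon+\ell K\Delta)=-a\ell+O(\ell/K).$$

By (12) and (14), replacing $F$ by $\hat F_k$ in the $d\phi$ part costs $O(K^5\ell^{2\alpha})=O(\ell/K)$.

By (7), $\hat F_k$ has mean zero. It therefore has a periodic antiderivative of order $J$ and size $O(\varepsilon^J)$. Integrating by parts $J$ times and using $\Pi_{n,\varepsilon}\le1$ gives

$$
\Big|\int\chi_k\hat F_k\,d\bar\phi^{s_k}\Big|\le C\varepsilon^J\ell^{-J}\le C\ell/K .
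$$

Altogether,

$$
\int\chi_k\,dR=-a\ell+M_k+O(\ell/K),\qquad M_k:=\int\chi_k\hat F_k\,d(\phi-\bar\phi^{s_k}).\tag{15}
$$

*Step 3: the fresh noise.* The variables $M_k$ are defined for all $k\ge0$ with $s_{k+3}\le n+1$, regardless of $t_*$ and $\Pi_{n,\varepsilon}$. The function $\hat F_k$ is uniformly bounded and $\mathcal F_{s_k}$-measurable. By (1),

$$
M_k=\frac{\nu}{\Gamma(H-\frac12)}\int_{s_k}^{s_{k+3}}\Big(\int_\tau^{s_{k+3}}\chi_k\hat F_k\,(t-\tau)^{H-\frac32}\,dt\Big)dB_\tau .
$$

Thus $M_k$ is $\mathcal F_{s_{k+3}}$-measurable. Given $\mathcal F_{s_k}$, it has mean zero and variance at most $C\ell^{2H}$.

Let $\mathcal M_n$ be the event that some partial sum of the $M_k$ exceeds $1/K$ in absolute value. Doob's inequality, applied to each residue class of $k$ modulo three, gives

$$\mathbb P(\mathcal M_n\mid\mathcal F_n)\le CK^2\ell^{2H-1}\le C/K .$$

Outside $\mathcal M_n$, summing (15) over at most $1/\ell$ windows proves (11) on $[n,t_*]$. For small $\varepsilon_*$, this forces $t_*=n+1$. ∎

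We now pass to the global statement. Let $\delta>0$ be small. Suppose that $\rho(n)\le\delta$ and that (11) holds, with right side at most $a/2$, at the steps $n,\dots,n+k-1$. Then

$$\varepsilon_{n+k}\le\delta_k:=C_0\,\delta\exp(-ak/6),$$

where $C_0$ does not depend on $\delta$. By Lemma 1, there are $T,\delta'>0$ such that, for $n\geq T$, the event

$$\mathcal O_n=\{\operatorname{osc}_{[n-T,n]}\phi\le\delta'\}$$

implies $\rho(n)\le\delta$. Define

$$
\mathcal S_n=\{\Pi_{n+k,\varepsilon}\le1\text{ for all }k\ge0\text{ and all powers of two }\varepsilon\le\delta_k\},
$$

and let $\mathcal C=\{R_t/t\to-a\}$.

Suppose that $\mathcal O_n$ and $\mathcal S_n$ occur, and that there is no $k$ for which both $\varepsilon_{n+k}\le\delta_k$ and $\mathcal M_{n+k}$ occur. By induction, (11) then holds at every step from $n$ on, with summable errors, so $\mathcal C$ occurs. Consequently, for small $\delta$,

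$$
\mathbb P(\mathcal C\mid\mathcal F_n)\ge\mathbb P(\mathcal S_n\mid\mathcal F_n)-C\sum_k\delta_k^\eta\ge\mathbb P(\mathcal S_n\mid\mathcal F_n)-\tfrac14\quad\text{on }\mathcal O_n.\tag{16}
$$

We claim that

$$\mathcal T_n=\mathcal O_n\cap\{\mathbb P(\mathcal S_n\mid\mathcal F_n)\ge\tfrac12\}$$

has positive probability. Define $\mathcal O'$ as $\mathcal O_n$ with $\phi$ replaced by $\nu Z$. Define $\mathcal S'$ as $\mathcal S_n$ with the bound $1$ replaced by $1/2$. Small balls of a centered Gaussian measure have positive probability, so $\mathbb P(\mathcal O')>0$. By (10), $\mathbb P(\mathcal S')\ge1-C\delta\ge3/4$. The Gaussian correlation inequality gives $\mathbb P(\mathcal S'\mid\mathcal O')\ge3/4$. Hence $\mathcal O'\cap\{\mathbb P(\mathcal S'\mid\mathcal F_n)\ge\frac12\}$ has positive probability.

Now shift $dB$ by $\psi\,d\tau$, where

$$
\psi(\tau)=-\frac{\omega\,(\tau-n+T)^{\frac12-H}}{\nu\,\Gamma(\frac32-H)}\,\mathbf 1_{(n-T,n]}(\tau)\in L^2 .
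$$

This adds to $\nu Z$ a function with derivative

$$\varpi(t)=\frac{\nu}{\Gamma(H-\frac12)}\int_{-\infty}^t(t-\tau)^{H-\frac32}\psi(\tau)\,d\tau .$$

We have $\varpi=-\omega$ on $(n-T,n]$. Since the kernel is positive and $\psi$ has one sign, $|\varpi^{(j)}(t)|\le C_j|\omega|(t-n)^{-j}$ for $t>n$ and $j\ge0$, uniformly in $T$.

The shift therefore changes each $\Pi_{n+k,\varepsilon}$ by at most $C(1/K+\ell)$, which is below $1/2$ for $\varepsilon\le\delta_0$ and small $\delta$. It maps $\mathcal O'$ into $\mathcal O_n$ and $\mathcal S'$ into $\mathcal S_n$, and it leaves the increments of $B$ after time $n$ unchanged. The Cameron–Martin theorem proves the claim.

The events $\mathcal T_n$ are time shifts of one event determined by the increments of $B$. By ergodicity, infinitely many of them occur almost surely. By (16), $\limsup_n\mathbb P(\mathcal C\mid\mathcal F_n)\ge1/4$ almost surely. Lévy's zero–one law gives $\mathbb P(\mathcal C)=1$. Since $\exp R\asymp\rho^3$, the stated rate follows. ∎

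### D. Proof of Theorem 1 for $H<1/2$

We show that a cheap change of measure turns contraction of area into expansion.

By Lemma 3, it suffices to fix $s>0$ and a bounded Borel set $D\subset\mathbb R^2\setminus\{0\}$, and to prove the following. For almost every state $q_0\in D$ at time $s$, the solution avoids the origin and tends to it with probability zero. Solutions that reach the origin are continued by zero.

For $\ell,\kappa>0$, put

$$
\kappa_t=\kappa\sin^2(\pi t/\ell)\,h'\big(\phi_{\ell\lfloor t/\ell\rfloor}\big).
$$

The average of $h'(\phi_{j\ell})^2$ over $0\le j<n$ tends to $\langle(h')^2\rangle>0$ in probability. This follows from Fourier expansion and

$$|\mathbb E\exp(\mathrm ik(\phi_t-\phi_{t'}))|=\exp(-ck^2|t-t'|^{2H}).$$

By the ergodic theorem, the time average of $|\phi_t-\phi_{\ell\lfloor t/\ell\rfloor}|$ has a limit of order at most $\ell^H$. We can therefore fix $\ell$ small and then $\kappa$ large so that, for each $T_0$,

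$$
\mathbb P\Big(\int_{T_0}^T\kappa_t\,h'(\phi_t)\,dt\ge(a+2)T\Big)\to1\qquad(T\to\infty,\ T\in\ell\mathbb N).\tag{17}
$$

Let $0<\delta\le1$, and let $T_0\in\ell\mathbb N$ with $T_0\ge s$. Choose a smooth function $S$ with $S(v)=v$ for $|v|\le\delta$, $|S|\le2\delta$ and $|S'|\le1$. Define the adapted process

$$
\varphi_t=\kappa_tS(v_t)\ \text{ for }t\ge T_0,\qquad \varphi_t=0\ \text{ for }t<T_0 .
$$

It is Lipschitz, with $|\varphi|\le C\delta$ and $|\dot\varphi|\le C$. The constants do not depend on $\delta$, $T_0$ or $q_0\in D$. Put

$$
\psi_t=\frac1{\nu\,\Gamma(\frac12-H)}\int_0^t(t-\tau)^{-H-\frac12}\dot\varphi_\tau\,d\tau .
$$

Split the integral at $t-\delta$ and integrate the earlier part by parts. This gives $|\psi_t|\le C\delta^{1/2-H}$. Since $H<1/2$, we may fix $\delta$ so that $|\psi|\le1$.

By (1) and the composition rule for fractional integrals, subtracting $\psi\,dt$ from $dB$ subtracts $\varphi$ from $\phi$. Define $\mathbb Q_{q_0}$ by

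$$\frac{d\mathbb Q_{q_0}}{d\mathbb P}=\exp\Big(\int_0^T\psi\,dB-\frac12\int_0^T\psi^2dt\Big).$$

By Girsanov's theorem, the law of $\tilde\phi=\phi-\varphi$ on $[0,T]$ under $\mathbb Q_{q_0}$ is the law of $\phi$ under $\mathbb P$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$
\mathbb P(\mathcal A)^2\le\exp(T)\,\mathbb Q_{q_0}(\mathcal A).\tag{18}
$$

Since $\varphi$ vanishes at multiples of $\ell$, the process $\kappa_t$ can be computed from $\tilde\phi$ alone. Thus $q$ solves the equation of Lemma 2 with

$$
G=-av-be+h\big(\tilde\phi_t+\kappa_tS(v)\mathbf 1_{t\ge T_0}\big).
$$

For a given path $\tilde\phi$, this is a planar differential equation that does not depend on $q_0$. Let $D_T(\tilde\phi)$ be the set of states at time $s$ whose solutions avoid the origin on $[s,T]$, end in $\{\rho\le1\}$, and satisfy $\int_s^T\partial_vG\,dt\ge2T$. By Lemma 2, $D_T(\tilde\phi)$ has area at most $C\exp(-2T)$ for every path $\tilde\phi$.

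Let $\mathcal A_{q_0}$ be the event that the solution avoids the origin on $[s,T]$, that $\rho\le\delta$ on $[T_0,T]$, and that the inequality in (17) holds. On this event,

$$\partial_vG=-a+\kappa_th'(\phi_t)\mathbf 1_{t\ge T_0}$$

along the solution, so $q_0\in D_T(\tilde\phi)$. By (18) and Fubini's theorem,

$$
\int_D\mathbb P(\mathcal A_{q_0})^2dq_0\le\exp(T)\int_D\mathbb P\big(q_0\in D_T(\phi)\big)\,dq_0\le C\exp(-T).
$$

Let $T\to\infty$ and use (17). For almost every $q_0$, the probability of avoiding the origin and staying in $\{\rho\le\delta\}$ after $T_0$ is zero. A union over $T_0$ completes the proof. ∎

### E. Proofs of Theorem 2 and Corollary 2

We first recall the derivation of (6) from [1]. Put $\boldsymbol\xi=\mathbf x-\mathbf x^*$ and $\boldsymbol\eta=\mathbf y-\mathbf 1\otimes\mathbf x$. Let $P$ solve $P\mathcal H+\mathcal H^TP=I$, and take $W_0=\frac12\|\boldsymbol\xi\|^2+\boldsymbol\eta^TP\boldsymbol\eta$. Along the nominal system, Assumption 1 gives

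$$
\dot W_0\le-c\|\boldsymbol\xi\|^2+C\|\boldsymbol\xi\|\|\boldsymbol\eta\|-(\theta-C)\|\boldsymbol\eta\|^2,
$$

with constants independent of $\theta$. This yields (6) for large $\theta$ and a sufficiently small $\mu>0$.

*From the observers to the actions.* By (2),

$$\dot{\hat x}_i=-\frac{\partial f_i}{\partial x_i}(\mathbf y_i)+a_ie_i,\qquad x_j=\hat x_j+e_j .$$

Hence $(\hat{\mathbf x},\mathbf y)$ obeys the nominal system with an additive input that is linear in $\mathbf e=[e_1,\dots,e_N]^T$. Evaluating $W_0$ at $(\hat{\mathbf x},\mathbf y)$, we obtain

$$
\dot W_0\le-2\mu W_0+C\|\mathbf e\|\sqrt{W_0}.
$$

We also have $|e_i|\le\rho_i^2$ and $d_i-\hat z_i=v_i+a_ie_i$. Theorem 1 now gives the convergence and the upper bound in part 1.

*From the actions to the observers.* The vector $\mathbf y-\mathbf 1\otimes\mathbf x^*$ is the state of a linear system with matrix $-\theta\mathcal H$ and an input linear in $\boldsymbol\xi$. Moreover,

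$$
\frac d{dt}(\hat x_i-x_i^*)=-a_i(\hat x_i-x_i^*)+a_i\xi_i-\frac{\partial f_i}{\partial x_i}(\mathbf y_i).
$$

Therefore $\boldsymbol\xi\to0$ implies $\mathbf e\to0$. Likewise, $\boldsymbol\xi=O(\exp(-\lambda t))$ implies $\mathbf e=O(\exp(-\lambda t))$ whenever $0<\lambda<\min\{\mu,\min_ia_i\}$.

Since $\dot v_i$ is bounded, Taylor's formula gives $v_i(t)^2\le C\sup_{[t,t+1]}|e_i|$ whenever this supremum is at most one. So the two implications extend to $\rho_i\to0$ and $\rho_i^2=O(\exp(-\lambda t))$, respectively.

The first implication and Theorem 1 prove part 2. If $\lambda_*<\mu$, then $\lambda_*<\min\{\mu,\min_ia_i\}$, so the second implication and Theorem 1 exclude every decay rate $\lambda>\lambda_*$. This proves the equality in part 1. ∎

For Corollary 2, the vector of partial gradients is affine. Its matrix $\mathcal R$ is strictly diagonally dominant with positive diagonal, so $\Gamma_1\mathcal R+\mathcal R^T\Gamma_1=I$ has a positive definite solution $\Gamma_1$. As in [1], replacing $\frac12\|\boldsymbol\xi\|^2$ by $\boldsymbol\xi^T\Gamma_1\boldsymbol\xi$ in $W_0$ gives (6) for large $\theta$. The rest of the proof uses only (6) and the Lipschitz continuity of the gradients, and it applies coordinate by coordinate. ∎

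## References

[1] M. Ye, "Distributed robust seeking of Nash equilibrium for networked games: An extended state observer based approach," arXiv:1902.00901.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Transactions on Automatic Control*, vol. 62, no. 9, 2017.

[3] B. Xian, D. M. Dawson, M. S. de Queiroz and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 49, no. 7, 2004.

[4] O. S. Patil, A. Isaly, B. Xian and W. E. Dixon, "Exponential stability with RISE controllers," *IEEE Control Systems Letters*, vol. 6, 2022.

[5] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362.

[6] J. Chen, S. Qin and C. Dang, "Robust Nash equilibrium seeking based on semi-Markov switching topologies," arXiv:2504.19229.

[7] D. V. Anosov, "On stability of equilibrium points of relay systems," *Automation and Remote Control*, vol. 20, 1959.

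[8] K. Mallick and P. Marcq, "Effects of parametric noise on a nonlinear oscillator," arXiv:cond-mat/0301259.

[9] G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan, "Martingale approach to some limit theorems," *Duke University Mathematics Series*, vol. III, 1977.

[10] M. Hairer and J. C. Mattingly, "Slow energy dissipation in anharmonic oscillator chains," *Communications on Pure and Applied Mathematics*, vol. 62, 2009.

[11] M. Hairer and X.-M. Li, "Averaging dynamics driven by fractional Brownian motion," *Annals of Probability*, vol. 48, 2020.

[12] D. Nualart and Y. Ouknine, "Regularization of differential equations by fractional noise," *Stochastic Processes and their Applications*, vol. 102, 2002.

[13] B. B. Mandelbrot and J. W. Van Ness, "Fractional Brownian motions, fractional noises and applications," *SIAM Review*, vol. 10, 1968.

[14] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, 1936.

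[15] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East Journal of Theoretical Statistics*, vol. 48, 2014.

[16] M. Stankovic, K. Johansson and D. Stipanovic, "Distributed seeking of Nash equilibria with applications to mobile sensor networks," *IEEE Transactions on Automatic Control*, vol. 57, no. 4, 2012.
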